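\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{\arg\min}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hl}{\widehat{l}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oR}{\overline{R}}

\title{Tight Regret Bounds for Bandit-Based\\ Task Assignment after Pure Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the assignment of $T$ labeling requests with $S$ contexts to $K$ workers, after a pure exploration phase has suggested one worker for each context. For oblivious adversarial losses, Zhang, Ma and Sugiyama proved a regret bound of order $\sqrt{SKT\ln K}$, plus terms that grow with the length of the exploration phase. The best known order is $\sqrt{SKT}$. In this paper, we replace $S$ by $1+d\ln(2+d)$, where $d$ is the unknown number of contexts in which the suggestion is wrong. More generally, for any chosen $d_0\geq1$, our method has regret $O\big(\sqrt{KT(d_0+d\ln(2+d/d_0))}\big)$ for all $d$ at once, with no hidden logarithms. We also prove that this trade-off, including its logarithm, is optimal up to a constant factor.
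\end{abstract}

\section{Introduction}
\label{sec:intro}

Crowdsourcing provides labels cheaply, but the workers who provide them differ in reliability. A requester can respond by weighting the labels after they are collected \citep{dawid79}, or by choosing whom to ask while they are being collected \citep{donmez09,chen13}. The second approach is called task assignment. It is harder when tasks are heterogeneous, since the right worker then depends on the type, or \emph{context}, of the task.

\citet{zhang15} formulated this problem as an adversarial contextual bandit with $S$ contexts and $K$ workers. Their bandit-based task assignment (BBTA) method starts with a \emph{pure exploration} phase, in which every worker labels $N'$ tasks of each context. It spends the remaining budget $T$ in an \emph{adaptive assignment} phase. Their main theorem bounds the regret of the second phase by
\begin{align}
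\label{eq:bbta}
2\sqrt{SKT\ln K}+\frac{S{N'}^2}{4}\sqrt{\frac{\ln K}{K}}+SN'.
\end{align}
Running a minimax optimal learner in each context \citep{audibert09,zimmert21} improves this to $O(\sqrt{SKT})$, which is the optimal order in the worst case.

Neither bound reflects anything learned in the first phase, although that phase clearly helps in the experiments of \citet{zhang15}. Suppose that it finds the best worker in all but $d$ contexts. One would like to pay for $d$ contexts rather than $S$, but $d$ is unknown. Biasing each learner toward the suggested worker \citep{lattimore15} gives regret $B+dKT/B$ up to logarithms, where $B$ must be fixed in advance. For every $B$, this exceeds $\sqrt{(1+d)KT}$ by a factor of order at least $S^{1/4}$, either at $d=0$ or at $d=S$.

In this paper, we propose a method whose regret is
\begin{align*}
O\left(\sqrt{KT\big(d_0+d\ln(2+d/d_0)\big)}\right)
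\end{align*}
for every $d$, where $d_0\geq1$ is a parameter. Taking $d_0=1$ reduces the factor $S^{1/4}$ to $\sqrt{\ln(2+d)}$ and removes all dependence on $S$. We also prove a matching lower bound, so this factor is the true price of not knowing $d$. The method searches for better workers in random samples of the contexts, and uses what it gains there to pay for larger samples. Paying for faster learning with gains from randomized local tests is an idea that \citet{zhang26} used for switching regret, with a loss of $\log^4T$. We implement it so that only the unavoidable factor is lost.

Section~\ref{sec:method} describes the method, and Section~\ref{sec:theory} gives the upper and lower bounds. Section~\ref{sec:exist} compares them with existing results, and Section~\ref{sec:conclusion} concludes. The lemmas and the lower bound are proved in the Appendix.

\section{Self-Financing Task Assignment}
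\label{sec:method}

This section defines the problem and then the two phases of the method.

\subsection{Problem Formulation}

There are $S$ contexts and $K\geq2$ workers. We write $T$ for the budget of the adaptive assignment phase, which \citet{zhang15} denote by $T_2$. At step $t=1,\ldots,T$, the requester sees a context $s_t$, selects a worker $a_t$, and observes only that worker's loss $l_t(a_t)\in[0,1]$.

As in the analysis of \citet{zhang15}, contexts are external and losses are \emph{oblivious}. Precisely, an \emph{instance} is an arbitrary sequence $(s_t,l_t)_{t\leq T}$ fixed before the adaptive phase begins. Random instances that do not depend on the requester's choices in this phase are covered by conditioning.

\subsection{Pure Exploration Phase}

This phase is that of BBTA. All workers label $N'$ tasks per context, and each label is compared with the majority vote. Let $g_0(s)$ be a worker with the fewest disagreements in context $s$. We call $g_0(s)$ the \emph{favorite} of $s$. The analysis allows any map $g_0$, so favorites obtained in another way can also be used.

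\subsection{Adaptive Assignment Phase}

\paragraph{Searches.}
The building block is a \emph{search}, given in Algorithm~\ref{alg:search}. It works in a single context and has an integer parameter $F\geq1$. Within a search, workers are numbered $0,\ldots,K-1$, and $0$ is the favorite. We use the Tsallis regularizer \citep{audibert09,abernethy15} and implicit exploration \citep{kocak14,neu15}, with
\begin{align*}
\psi(p)=-2F\sqrt K\sum_{a}\sqrt{p(a)},\qquad \beta=\frac1{KF}.
\end{align*}

An ordinary bandit learner has a start-up cost, which would be paid in all $S$ contexts. A search avoids this cost by letting the favorite stand in for every worker who has not been \emph{hired}. To be hired, a worker must first earn its share of the start-up cost in \emph{duels}, which it may enter only while its purse is nonempty. The search ends with an \emph{alarm} when the favorite has fallen far behind.

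\begin{algorithm}[t]
\caption{Search with parameter $F$}
\label{alg:search}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} $\hL_0=0$, all purses $z_a=0$, and nobody is hired.
\FOR{$n=1,2,\ldots$}
\STATE Let $\sigma_n(a)=a$ if $a$ is hired, and $\sigma_n(a)=0$ otherwise.
\STATE Let $p_n=\argmin_p\{\langle p,\hL_{n-1}\rangle+\psi(p)\}$ over probability vectors $p$.
\STATE Draw $a'\sim p_n$. Set the \emph{nominee} $b_n=\sigma_n(a')$ and $P_n=\sum_{a:\sigma_n(a)=b_n}p_n(a)$.
\STATE Toss a fair coin $c_n\in\{0,1\}$.
\IF{$c_n=1$}
\STATE Select $b_n$. Set $\hl_n(a)=l_n(b_n)\one_{\sigma_n(a)=b_n}/(P_n+\beta)$ for all $a$.
\ELSE
\STATE Set $\hl_n=0$. Draw a \emph{candidate} $a$ uniformly from the $K$ workers. It is \emph{eligible} if $a\neq0$ and $a$ is not hired.
\STATE If $a$ is eligible, add $1$ to $z_a$ with probability $1/F$ (a \emph{tip}).
\IF{$a$ is eligible and $z_a\geq1$}
\STATE \emph{Duel:} select $a$ or $b_n$ with equal probability. The selected worker loses with probability equal to its observed loss, and wins otherwise.
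\STATE Add $1$ to $z_a$ if $a$ wins, and $-1$ otherwise. Hire $a$ if $z_a\geq8F$.
\ELSE
\STATE Select $b_n$.
\ENDIF
\ENDIF
\STATE Set $\hL_n=\hL_{n-1}+\hl_n$. If $\hL_n(0)-\min_a\hL_n(a)\geq3KF$, raise the alarm and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Residents.}
Every context has a \emph{resident} learner. A resident with parameter $F$ runs one search. After the alarm, it starts the ordinary Tsallis learner on all $K$ workers. This learner selects $a_n\sim p_n$, with $p_n$ as in Line 4, and accumulates the estimates $l_n(a)\one_{a=a_n}/p_n(a)$ from zero.

\paragraph{Levels.}
Let $C_1\geq3$ be the absolute constant of Lemma~\ref{lm:search} below, and let $A=C_1+3$. Define
\begin{align*}
u_j=4^jd_0,\qquad
F_j=\left\lceil A\sqrt{\frac{T}{jKu_j}}\right\rceil\ \ (j\geq1),\qquad
\oF_i=\left\lceil\sqrt{\frac{(i+1)T}{Ku_i}}\right\rceil\ \ (i\geq0).
\end{align*}
Let $I$ be the largest integer $I\geq0$ with $IKu_I\leq T$. We run \emph{levels} $j=1,\ldots,I$ in parallel. Level $j$ is designed for the case that about $u_j$ favorites are wrong.

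Level $j$ divides time into \emph{periods}. Each period has a \emph{rate} $q$, and the first rate is $3^{-j}$. At the start of a period, the level opens a \emph{mission} in each context independently with probability $1-\exp(-q)$. A mission runs fresh searches with parameter $F_j$ one after another, and finishes after $18j$ alarms. The period ends as soon as one of the following occurs, with the first taking precedence.
\begin{itemize}
\item Its missions have raised $\lceil qu_j\rceil$ alarms in total. The period is \emph{won}, and the next rate is $2q$.
\item It has lasted $\lceil T/j\rceil$ steps of the adaptive phase. The period \emph{expires}, and the next rate is $\max\{q/2,3^{-j}\}$.
\end{itemize}
All missions of a period are cancelled when it ends.

Let $Y_j$ be the number of alarms raised so far by level $j$. The current \emph{stage} is
\begin{align}
\label{eq:stage}
\max\left\{i\geq1: Y_j\geq2^{(i-j)/2}u_j\text{ for some }j\text{ with }i\leq j\leq I\right\},
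\end{align}
or $0$ if this set is empty. In stage $i$, the residents use $\oF_i$, and only the levels $j>i$ are \emph{active}. Algorithm~\ref{alg:main} puts these parts together.

\begin{algorithm}[t]
\caption{Adaptive Assignment Phase}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $K$, $T$, the favorites $g_0$, and $d_0\geq1$.
\STATE Start all residents with $\oF_0$, and start the first period of every level.
\FOR{$t=1$ {\bfseries to} $T$}
\IF{a mission is running in context $s_t$}
\STATE Give the step to the one of highest level, and cancel the other missions in $s_t$.
\ELSE
\STATE Give the step to the resident of $s_t$.
\ENDIF
\STATE Compute the stage $i$ by \eqref{eq:stage}. If it has increased, stop the levels $j\leq i$ and their missions, and restart all residents with $\oF_i$.
\STATE Start the next period of each active level whose period has ended.
\ENDFOR
\end{algorithmic}
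\end{algorithm}

Each search and each resident uses its own random coins and sees only the steps given to it. Two consequences will be needed. First, a search in a mission receives consecutive steps of its context. Second, the missions and the stage do not depend on the residents' coins.

\section{Theoretical Analysis}
\label{sec:theory}

This section bounds the regret of Algorithm~\ref{alg:main} and shows that the bound is tight. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

For a map $g$ from contexts to workers, define
\begin{align*}
R_T(g)=\bE\left[\sum_{t=1}^T\big(l_t(a_t)-l_t(g(s_t))\big)\right],\qquad
d(g)=\big|\{s:g(s)\neq g_0(s)\}\big|.
\end{align*}
The regret bounded in \eqref{eq:bbta} is $\oR_T=\max_gR_T(g)$.

\begin{theorem}
\label{thm:main}
For every $d_0\geq1$, every instance and every map $g$, Algorithm~\ref{alg:main} satisfies
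\begin{align*}
R_T(g)\leq C\sqrt{KT\left(d_0+d(g)\ln\left(2+\frac{d(g)}{d_0}\right)\right)}.
\end{align*}
In particular, $\oR_T$ satisfies this bound with $d(g)$ replaced by the number of contexts whose favorite is not a best worker in hindsight.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{lm:search} and~\ref{lm:level}, which are stated after the proof. Let $\cD=\{s:g(s)\neq g_0(s)\}$ and $d=|\cD|$. Let $j^*$ be the smallest positive integer with $u_{j^*}\geq d$, and put
\begin{align*}
\Gamma=\sqrt{j^*u_{j^*}KT},\qquad h_i=\sqrt{(i+1)KT/u_i}.
\end{align*}
Since $j^*u_{j^*}\leq C(d_0+d\ln(2+d/d_0))$, it suffices to prove $R_T(g)\leq C\Gamma$. If $j^*>I$, then $\Gamma>T$ and we are done. So assume $j^*\leq I$. For indices up to $I$, rounding increases $F_j$ and $\oF_i$ by a factor of at most $2$. Hence
\begin{align}
\label{eq:scales}
jKF_j\leq Ch_j,\qquad K\sum_{i'=i}^I\oF_{i'}\leq C\sum_{i'\geq i}h_{i'}\leq Ch_i.
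\end{align}
The \emph{advantage} of a set of steps is the sum of $l_t(g_0(s_t))-l_t(g(s_t))$ over it.

\emph{Step 1: splitting the regret.}
Condition on the randomness of all levels. Each resident, between restarts, then receives a fixed set of steps. Suppose it has parameter $F$ and receives $n$ steps with advantage $G$. By Lemma~\ref{lm:search}(a) and (c), its expected regret against the favorite is at most $3n/F$, because the alarm pays for the term $2KF$ of the Tsallis learner. Its regret against $g$ is therefore at most $3n/F+G$. If we instead compare with $g$ directly after the alarm, then $G$ is replaced by the expected advantage up to the alarm. This is at most $C_1KF+C_1n/F$ by Lemma~\ref{lm:search}(b). So the resident's regret against $g$ is at most
\begin{align*}
An/F+\min\{G,C_1KF\}.
\end{align*}

The regret of a search in a mission against $g$ is its regret against the favorite plus its advantage. We bound the former by Lemma~\ref{lm:search}(a). Let $V_s$ be the sum of the following terms in context $s$:
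\begin{itemize}
\item $G-C_1n/F_j$, for each search of level $j$ that receives $n$ steps with advantage $G$;
\item $\min\{G,C_1K\oF_i\}$, for each stage $i$ whose resident receives steps with advantage $G$.
\end{itemize}
Note that $V_s\leq0$ for $s\notin\cD$. Let $T_j$ be the number of steps given to level $j$, let $Y_j$ be its final number of alarms, and let $\iota$ be the final stage. As $\oF_i$ is nonincreasing, we obtain
\begin{align}
\label{eq:split}
R_T(g)\leq\bE\left[\frac{AT}{\oF_\iota}+\sum_{j=1}^I\left(\frac{AT_j}{F_j}-2KF_jY_j\right)\right]+\bE\sum_{s\in\cD}V_s.
\end{align}

\emph{Step 2: the alarms pay for the costs.}
The contexts are fixed in advance. Thus, given the past, a period of level $j$ with rate $q$ receives at most $q\lceil T/j\rceil\leq2qT/j$ steps in expectation. By Lemma~\ref{lm:level}(a), the definition of $F_j$, and $A\geq6$,
\begin{align*}
\frac{A\,\bE T_j}{F_j}\leq\frac{6AT}{ju_jF_j}\bE Y_j+\frac{6AT}{3^jF_j}
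\leq KF_j\bE Y_j+6\sqrt j\left(\frac23\right)^j\sqrt{d_0KT}.
\end{align*}
If $\iota=0$, then $AT/\oF_\iota\leq A\sqrt{d_0KT}$. Otherwise \eqref{eq:stage} gives some $j\geq\iota$ with
\begin{align*}
KF_jY_j\geq A\sqrt{\frac{KTu_\iota2^{j-\iota}}{j}}\geq A\sqrt{\frac{KTu_\iota}{\iota}}\geq\frac{AT}{\oF_\iota}.
\end{align*}
So the first expectation in \eqref{eq:split} is at most $C\sqrt{d_0KT}\leq C\Gamma$.

\emph{Step 3: one context with a wrong favorite.}
Let $n_s(t)$ be the number of steps of context $s$ up to step $t$, and let $G_s(t)$ be their advantage. Define the deterministic quantities
\begin{align}
\label{eq:record}
M_s(t)=\max_{0\leq t'\leq t}\left\{G_s(t')-\frac{C_1n_s(t')}{F_{j^*}}\right\},\qquad \Theta_j=36C_1jKF_j.
\end{align}
Let $\tau_j$ be the last step at which level $j$ is active, with $\tau_0=0$.

To each search in a mission in context $s$ we attach the variable $\zeta$ of Lemma~\ref{lm:search}(b) for the worker $g(s)$. If the search is cancelled, $\zeta$ is defined as though it had continued. Let $Z_{s,j}$ be the sum of these variables over the searches of level $j$ in $s$. For every $0\leq i\leq j^*$, we claim that
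\begin{align}
\label{eq:cut}
V_s\leq M_s(\tau_i)+\frac{C_1n_s(T)}{F_{j^*}}+Ch_i+\sum_{j>i}Z_{s,j}.
\end{align}
Indeed, the residents of stages at least $i$ contribute at most $Ch_i$, by \eqref{eq:scales}. A search with a step after $\tau_i$ has level greater than $i$, and contributes at most its $\zeta$. The steps belonging to all remaining terms form an initial segment of the steps of $s$, ending no later than $\tau_i$. These terms sum to at most the advantage of that segment, which proves \eqref{eq:cut}.

Apply \eqref{eq:cut} with the largest $i\in\{1,\ldots,j^*\}$ such that $M_s(\tau_i)<\Theta_i$, or with $i=0$ if there is none. Using $\Theta_i\leq Ch_i$ and $h_i\leq2h_{i+1}$, we get
\begin{align}
\label{eq:Vs}
V_s\leq\frac{C_1n_s(T)}{F_{j^*}}+Ch_{j^*}+\sum_{j>j^*}Z_{s,j}
+\sum_{j=1}^{j^*}\one_{M_s(\tau_j)\geq\Theta_j}\,(Ch_j+Z_{s,j}).
\end{align}

\emph{Step 4: summing over $\cD$.}
By Lemma~\ref{lm:level}(b), the first three terms of \eqref{eq:Vs} contribute at most $C_1T/F_{j^*}+Cdh_{j^*}\leq C\Gamma$ in expectation.

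For the last term, fix $j$ and let $N_j=|\{s\in\cD:M_s(\tau_j)\geq\Theta_j\}|$. Order the contexts by the step at which $M_s$ reaches $\Theta_j$, leaving out those where it never does. This order is deterministic, and the indicator of the $D$-th context equals $\one_{N_j\geq D}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lm:level}(b) and (c), level $j$ contributes at most
\begin{align*}
Ch_j\sum_{D\geq1}\sqrt{\bP(N_j\geq D)}\leq Cu_jh_j.
\end{align*}
Since $\sum_{j\leq j^*}u_jh_j\leq C\Gamma$, the proof is complete.
\end{proof}

The first lemma concerns a single context. Its part (a) has no additive start-up term, which is why $S$ does not appear in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lm:search}
There is an absolute constant $C_1\geq3$ with the following properties. Run a search with parameter $F$ on a fixed finite loss sequence, and let $\nu$ be the step of its alarm, with $\nu=\infty$ if there is none.
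\begin{enumerate}
\item[(a)] For every stopping time $\tau\leq\nu$ within the sequence, possibly depending also on independent outside randomness,
\begin{align*}
\bE\sum_{n\leq\tau}\big(l_n(a_n)-l_n(0)\big)\leq\frac{3\,\bE\tau}{F}-2KF\,\bP(\tau=\nu).
\end{align*}
\item[(b)] For every worker $a$, the variable
\begin{align*}
\zeta=\max_{0\leq n\leq\nu}\left\{\sum_{m\leq n}\big(l_m(0)-l_m(a)\big)-\frac{C_1n}{F}\right\}
\end{align*}
satisfies $\bE\zeta^2\leq(C_1KF)^2$, where $n$ ranges only up to the length of the sequence.
\item[(c)] Over $n$ steps, the ordinary Tsallis learner has expected regret at most $2KF+n/F$ against every worker.
\end{enumerate}
\end{lemma}

The second lemma concerns a single level and uses the notation of the proof above.

\begin{lemma}
\label{lm:level}
Let $1\leq j\leq I$.
\begin{enumerate}
\item[(a)] Level $j$ has at most $6j$ periods, each with rate less than $2$. At any time, the rates of its periods started so far sum to at most $3Y_j/u_j+3j3^{-j}$.
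\item[(b)] $\bE Z_{s,j}^2\leq Ch_j^2$ for every context $s$.
\item[(c)] If $j\leq j^*\leq I$, then $\sum_{D\geq1}\sqrt{\bP(N_j\geq D)}\leq Cu_j$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:search} and~\ref{app:level}. The next theorem, proved in Appendix~\ref{app:lower}, applies to every method, even one that knows $d$.

\begin{theorem}
\label{thm:lower}
Fix $g_0$, an integer $1\leq d\leq\min\{S,T/2\}$, and $B>0$.
\begin{enumerate}
\item[(a)] Suppose a method has $\oR_T\leq B$ on every instance where $g_0$ is an optimal map. Then on some instance with an optimal map $g$ satisfying $d(g)\leq d$, it has
\begin{align*}
\oR_T\geq c\min\left\{T,\ \sqrt{dKT\ln\left(2+\frac{dKT}{B^2}\right)}\right\}.
\end{align*}
\item[(b)] Suppose losses may depend on earlier selections, and a method has $R_T(g_0)\leq B$ in all such environments. Then $R_T(g)\geq c\min\{T,dKT/B\}$ in one of them, for some $g$ with $d(g)\leq d$.
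\end{enumerate}
\end{theorem}

\begin{remark}
Algorithm~\ref{alg:main} meets the hypothesis of Theorem~\ref{thm:lower}(a) with $B=C\sqrt{d_0KT}$. Among all methods with this guarantee, the best possible regret with $d$ wrong favorites is therefore
\begin{align*}
\Theta\left(\min\left\{T,\sqrt{dKT\ln(2+d/d_0)}\right\}\right)\qquad\text{for }d_0\leq d\leq\min\{S,T/2\}.
\end{align*}
One run of Algorithm~\ref{alg:main} attains this rate for all such $d$.
\end{remark}

\begin{remark}
With $d_0=S$, Theorem~\ref{thm:main} gives the minimax order $\sqrt{SKT}$. With $d_0=\max\{1,S/K\}$, its bound never exceeds a constant times \eqref{eq:bbta}, and it drops to $O(\sqrt{(S+K)T})$ when $d\leq d_0$. With $d_0=1$, it is smaller than $\sqrt{SKT}$ by a polynomial factor whenever $d\leq S^{1-\epsilon}$ for a fixed $\epsilon>0$. Our constant $C$ is large, and we claim no gain over existing bounds when $d$ is of order $S$.
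\end{remark}

\begin{remark}
Longer exploration can now lower the bound. Suppose the exploration tasks are independent, and on each of them the best worker of its context has an expected loss at least $\Delta$ below that of every other worker. Hoeffding's inequality gives $\bE d\leq SK\exp(-N'\Delta^2/2)$. With $d_0=1$ and $N'\geq4\ln(SK)/\Delta^2$, the expected regret is $O(\sqrt{KT})$ by Jensen's inequality. If this assumption fails, Theorem~\ref{thm:main} still applies.
\end{remark}

\section{Review of Existing Regret Bounds}
\label{sec:exist}

This section summarizes the closest results and explains how ours differ.

\subsection{Minimax Learners}

For one context, \citet{audibert09} removed the factor $\sqrt{\ln K}$ from the bound of \citet{auer02}, and \citet{lattimore19} showed that the minimax regret is at most $\sqrt{2KT}$. The learner of \citet{zimmert21} has regret $O(\sqrt{Kn})$ after every number $n$ of steps. Running one copy per context gives $O(\sqrt{SKT})$.

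\subsection{Learners That Favor One Action}

The trade-off between regret to a designated baseline and regret to other actions was studied by \citet{evendar08} under full information, and by \citet{lattimore15} for bandits. With one context, regret $B\leq\sqrt{KT}$ to the favorite forces regret of order $\min\{T,KT/B\}$ to some other action. A biased version of exponential weighting attains this up to a logarithm. Using it in every context gives the bound $B+dKT/B$ of Section~\ref{sec:intro}. Conservative bandits \citep{wu16} also protect a default action, and they explore only when an accumulated surplus allows it.

\subsection{Adaptation to an Unknown Number of Switches}

\citet{marinov21} showed that no method has optimal regret for all numbers of switches against an adaptive adversary. Theorem~\ref{thm:lower}(b) is an analogue for contexts. Following progress by \citet{qian26}, \citet{zhang26} obtained regret $O(\sqrt{(k+1)KT}\log^4T)$ for all numbers $k$ of switches against an oblivious adversary. That method runs tests with random learning rates on dyadic time intervals, and doubles its main learning rate when the tests have earned enough credit.

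\subsection{Discussion}

Our stages follow the credit principle of \citet{zhang26}, which is the closest earlier work. That theorem does not imply ours even up to logarithms, since $g(s_t)$ can change at every step when contexts are interleaved. Two further devices give the exact rate. Random tips remove the start-up cost of a learner without introducing a logarithm. Giving each level its own rate, which halves after $T/j$ unsuccessful steps, makes $O(j)$ doublings cost a factor $\sqrt j$ rather than $j$. Theorem~\ref{thm:lower}(a) shows that this factor cannot be removed, so adaptation is not free in our problem even with oblivious losses.

Other work improves on $\sqrt{SKT}$ when contexts share a few good workers \citep{azizi22,khodak23}, or fall into a few groups with equal mean losses \citep{lu26}. Theorem~\ref{thm:main} assumes no relation between the losses of different contexts.

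\section{Conclusions and Future Work}
\label{sec:conclusion}

We showed that the regret of task assignment can be made to depend on the number of mistakes of the pure exploration phase, rather than on the number of contexts. We also determined the cost of not knowing that number, up to a constant factor. Three questions remain.
\begin{itemize}
\item Our analysis uses obliviousness. It does not cover uncertainty sampling or losses computed from a running vote, when their dependence on past selections is taken into account. Theorem~\ref{thm:lower}(b) rules out an extension to arbitrary dependence, but these particular mechanisms may be easier.
\item Pure exploration ranks all workers, and we use only the top one. A bound in terms of the ranks of the best workers could also reduce the dependence on $K$.
\item This paper is theoretical and reports no experiments. A practical version would need much smaller constants.
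\end{itemize}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lm:search}}
\label{app:search}

Write $\bE_n$ for the expectation given the history before step $n$. We begin with the standard analysis of the Tsallis regularizer. Let $\Phi(L)=\min_p\{\langle p,L\rangle+\psi(p)\}$, so that $\Phi(0)=-2KF$. The Bregman divergence of $\psi$ is
\begin{align*}
D_\psi(x,p)=F\sqrt K\sum_a\frac{\big(\sqrt{p(a)}-\sqrt{x(a)}\big)^2}{\sqrt{p(a)}}.
\end{align*}
The minimizer $p_n$ has positive coordinates, and hence
\begin{align*}
\Phi(\hL_n)-\Phi(\hL_{n-1})=\min_x\{\langle x,\hl_n\rangle+D_\psi(x,p_n)\}.
\end{align*}
We use $\hl_n\geq0$ and $p-x\leq2\sqrt p(\sqrt p-\sqrt x)$, and maximize a quadratic in each coordinate. This gives
\begin{align}
\label{eq:ftrl}
0\leq\langle p_n,\hl_n\rangle-\Phi(\hL_n)+\Phi(\hL_{n-1})\leq\frac1{F\sqrt K}\sum_ap_n(a)^{3/2}\,\hl_n(a)^2.
\end{align}

\paragraph{Part (c).}
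For the ordinary learner, the estimates are unbiased, and the right side of \eqref{eq:ftrl} has conditional mean at most $\sum_a\sqrt{p_n(a)}/(F\sqrt K)\leq1/F$. Summing and using $\Phi(\hL_n)-\Phi(0)\leq\hL_n(a)+2KF$ proves (c).

\paragraph{Part (a).}
Let $v_n=c_n\beta/(P_n+\beta)$. There are at most $K$ possible nominees, so $\bE_nv_n\leq1/(2F)$. Also,
\begin{align*}
c_nl_n(b_n)-v_n\leq\langle p_n,\hl_n\rangle\leq c_nl_n(b_n).
\end{align*}
The right side of \eqref{eq:ftrl} is at most
\begin{align*}
\frac{c_n}{F\sqrt{K(P_n+\beta)}}\leq\frac{c_n}{2F}+\frac{v_n}2.
\end{align*}
Put $\epsilon_n=c_n/(2F)+3v_n/2$, so that $\bE_n\epsilon_n\leq1/F$. Summing \eqref{eq:ftrl} shows that, for every probability vector $x$,
\begin{align}
\label{eq:pool}
\min_a\hL_n(a)\leq\sum_{m\leq n}c_ml_m(b_m)\leq\langle x,\hL_n\rangle+\psi(x)+2KF+\sum_{m\leq n}\epsilon_m.
\end{align}

Let $r$ be the number of workers hired by the end of step $\tau$. Each of the other $K-r$ workers has $\hL_\tau(a)=\hL_\tau(0)$. If $x$ is uniform on them, then
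\begin{align*}
\psi(x)+2KF=2F\sqrt K\big(\sqrt K-\sqrt{K-r}\big)\leq2Fr.
\end{align*}
If $\tau=\nu$, we instead put all the mass of $x$ on a minimizer of $\hL_\tau$. In either case,
\begin{align*}
\sum_{n\leq\tau}c_nl_n(b_n)-\hL_\tau(0)\leq2Fr-KF\one_{\tau=\nu}+\sum_{n\leq\tau}\epsilon_n.
\end{align*}
The coin $c_n$ is independent of $b_n$, and $\bE_n\hl_n(0)\leq l_n(0)/2$. Optional stopping thus gives
\begin{align}
\label{eq:nominee}
\bE\sum_{n\leq\tau}\big(l_n(b_n)-l_n(0)\big)\leq4F\,\bE r-2KF\,\bP(\tau=\nu)+\frac{2\,\bE\tau}F.
\end{align}

The selected worker differs from the nominee only in duels. In a duel between $a$ and $b_n$, the outcome $\pm1$ added to $z_a$ has mean $l_n(b_n)-l_n(a)$. The mean of $l_n(a_n)-l_n(b_n)$ is $-1/2$ times this. The sum of all outcomes equals the total of the purses minus the number of tips. Purses are nonnegative, a hired worker's purse is at least $8F$, and the expected number of tips is at most $\bE\tau/(2F)$. Therefore
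\begin{align*}
\bE\sum_{n\leq\tau}\big(l_n(a_n)-l_n(b_n)\big)\leq-4F\,\bE r+\frac{\bE\tau}{4F}.
\end{align*}
Adding \eqref{eq:nominee} proves (a).

\paragraph{Part (b).}
We may assume $a\neq0$. For two processes, write $U_n\preceq U'_n$ if, for an absolute constant $C$, the positive part of
\begin{align*}
\max_{0\leq n\leq\nu}\{U_n-U'_n-Cn/F\}
\end{align*}
has $L^2$ norm at most $CKF$. Such relations can be added and chained. They remain true when both processes are frozen from some random step onward. We must show that $\sum_{m\leq n}(l_m(0)-l_m(a))\preceq0$.

We use the following fact about an adapted sequence $X_m$:
\begin{align}
\label{eq:fact}
|X_m|\leq CKF,\quad\bE_mX_m\leq C/F,\quad\bE_mX_m^2\leq CK
\quad\Longrightarrow\quad\sum_{m\leq n}X_m\preceq0.
\end{align}
To see this, let $\theta=1/(CKF)$. Since $\exp(y)\leq1+y+y^2$ for $y\leq1$, the process $\exp\big(\theta\sum_{m\leq n}(X_m-(C+1)/F)\big)$ is a supermartingale. By the maximal inequality, the sum in the exponent ever exceeds $y$ with probability at most $\exp(-\theta y)$.

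For $m\leq\nu$, the optimality condition for $p_m$ gives
\begin{align*}
\frac1{\sqrt{p_m(0)}}=\frac1{\sqrt{\max_bp_m(b)}}+\frac{\hL_{m-1}(0)-\min_b\hL_{m-1}(b)}{F\sqrt K}\leq4\sqrt K.
\end{align*}
So the favorite is the nominee with probability at least $1/(16K)$. Hence $X_m=l_m(0)-2\hl_m(0)$ has conditional mean at most $16/F$ and conditional second moment at most $1+32K$, and \eqref{eq:fact} applies. Since $\hl_m(0)\leq KF$, we also have $\hL_n(0)\leq\min_b\hL_n(b)+4KF$ for $n\leq\nu$. Together these give
\begin{align}
\label{eq:favorite}
\sum_{m\leq n}l_m(0)\preceq2\min_b\hL_n(b).
\end{align}

We bound the right side in two ways. First, by the left inequality of \eqref{eq:pool} and by \eqref{eq:fact} with $X_m=(2c_m-1)l_m(b_m)$,
\begin{align}
\label{eq:first}
\sum_{m\leq n}\big(l_m(0)-l_m(b_m)\big)\preceq0.
\end{align}
Second, the inequality $y/(1+y)\leq\ln(1+y)$ gives
\begin{align*}
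\beta\hl_m(a)\leq\ln\left(1+\frac{\beta c_ml_m(b_m)\one_{b_m=\sigma_m(a)}}{P_m}\right),
\end{align*}
and so $\bE_m\exp(\beta\hl_m(a))\leq\exp(\beta l_m(\sigma_m(a))/2)$. The maximal inequality yields $2\hL_n(a)\preceq\sum_{m\leq n}l_m(\sigma_m(a))$. By \eqref{eq:favorite},
\begin{align}
\label{eq:second}
\sum_{m\leq n}\big(l_m(0)-l_m(\sigma_m(a))\big)\preceq0.
\end{align}

Let $\kappa$ be the step at which $a$ is hired, with $\kappa=\infty$ if it never is. It remains to show that
\begin{align}
\label{eq:third}
\sum_{m\leq\min\{n,\kappa\}}\big(l_m(b_m)-l_m(a)\big)\preceq0.
\end{align}
Indeed, adding \eqref{eq:second}, \eqref{eq:third}, and \eqref{eq:first} frozen at $\kappa$ gives the required relation.

Consider a copy of the search that uses the same coins but never hires $a$. It agrees with the real search through step $\kappa$. Draw the coins for a duel at every step. When $a$ is the candidate, let $y_m\in\{-1,1\}$ be the outcome that a duel would have, whether or not one takes place. At other steps let $y_m=0$. Put $W_n=\sum_{m\leq n}y_m$. Applying \eqref{eq:fact} to the mean-zero variables $l_m(b_m)-l_m(a)-2Ky_m$ gives, in the copy,
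\begin{align*}
\sum_{m\leq n}\big(l_m(b_m)-l_m(a)\big)\preceq2KW_n.
\end{align*}

Because the losses are oblivious, the whole walk $W$ is independent of the tips to $a$. Condition on $W$, and let $k\geq1$ be an integer. Suppose $W$ reaches $8F+k$, for the first time at step $n'$. For each height $0,\ldots,k-1$, consider the step at which $W$ leaves that height for the last time before $n'$. These are $k$ distinct steps at which $a$ is the candidate. If $a$ is tipped at any one of them, its purse stays positive through step $n'$ and reaches $8F$, so that $\kappa\leq n'$. Consequently,
\begin{align*}
\bP\left(\max_{n\leq\kappa}W_n>8F+k\right)\leq(1-1/F)^k.
\end{align*}
Thus $2K\max_{0\leq n\leq\kappa}W_n$ has $L^2$ norm at most $CKF$. This proves \eqref{eq:third}, and hence (b).

\section{Proof of Lemma~\ref{lm:level}}
\label{app:level}

\paragraph{Part (a).}
Winning a period with rate at least $1$ gives $Y_j\geq u_j$, which stops level $j$. So every rate is less than $2$. At most $j$ periods expire, and each expiry at most halves the rate. Hence fewer than $j+\log_2(2\cdot3^j)$ periods are won before the last one starts. The number of periods is less than $2+(2+\log_23)j\leq6j$.

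Let $q$ be the rate of the latest period. Among the earlier periods, let $Q_+$ be the total rate of those won, and let $Q_-$ be the total rate of those that expired with rate above $3^{-j}$. Every rate is $3^{-j}$ times a power of two, so $q=3^{-j}+Q_+-Q_-/2$. The total of all rates is therefore at most
\begin{align*}
q+Q_++Q_-+j3^{-j}\leq3Q_++(j+2)3^{-j}.
\end{align*}
Since $Q_+\leq Y_j/u_j$, this proves (a).

\paragraph{Part (b).}
We realize the openings of missions as follows. For each context and level, take an independent Poisson process of unit intensity on $[0,\infty)$. Successive periods of the level use consecutive intervals, whose lengths are their rates. A mission is opened when the interval contains a point.

Level $j$ starts a period only when $Y_j<u_j$, so by (a) it uses only $[0,4]$. If $\Pi$ is the number of points of context $s$ in this interval, then level $j$ runs at most $18j\Pi$ searches in $s$. Each has fresh coins. So Lemma~\ref{lm:search}(b) applies to it conditionally on all Poisson processes and on the history before it starts. By Minkowski's inequality and \eqref{eq:scales},
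\begin{align*}
\bE Z_{s,j}^2\leq(18jC_1KF_j)^2\,\bE\Pi^2\leq Ch_j^2.
\end{align*}

\paragraph{Part (c).}
We show that there is an absolute constant $C_2$ such that
\begin{align}
\label{eq:tail}
\bP(N_j\geq D)\leq42j^2\exp\left(-\frac{cD}{j3^j}\right)\qquad\text{for }D\geq C_2u_j.
\end{align}
The sum in (c) is then at most $C_2u_j+Cj^23^j\leq Cu_j$, because $u_j\geq4^j$. We use the Chernoff bound in this form: a sum of independent variables in $[0,b]$ with mean at least $\mu$ is below $\mu/2$ with probability at most $\exp(-\mu/(8b))$.

\emph{Windows.}
Let $H=2C_1KF_j$, so that $\Theta_j=18jH$. Consider the first $D$ contexts of $\cD$ whose $M_s$ reaches $\Theta_j$. If there are fewer than $D$, then \eqref{eq:tail} is trivial. The sum of $\min\{M_s(t),\Theta_j\}$ over these contexts rises from $0$ to $18jDH$, by at most $1$ per step. Cut time whenever this sum reaches a further multiple of $3DH$. This gives $6j$ deterministic \emph{windows}. If $N_j\geq D$, then level $j$ is active throughout all of them.

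For a given window, let $x_s$ be the increase of $\min\{M_s,\Theta_j\}$ in it, and let $m_s=\lfloor x_s/H\rfloor$. Then
\begin{align*}
0\leq m_s\leq18j,\qquad\sum_sm_s\geq\frac{3DH-1}H-D\geq D.
\end{align*}

\emph{Interference from higher levels.}
While level $j$ is active, \eqref{eq:stage} and (a) show that a level $j'>j$ uses only the interval $[0,\mu_{j'}]$, where $\mu_{j'}=3\cdot2^{(j-j')/2}+3j'3^{-j'}$. These lengths sum to less than $10$. Call a context \emph{clear} if it has no Poisson point in any of these intervals. In a clear context, no mission of level $j$ is displaced by a mission of a higher level.

Contexts are clear independently, each with probability at least $2c_0$, where $c_0=\exp(-10)/2$. So, except with probability $6j\exp(-cD/j)$, every window satisfies
\begin{align}
\label{eq:clear}
\sum_{s\text{ clear}}m_s\geq c_0D.
\end{align}

\emph{One period and one window.}
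Condition on the Poisson processes of the higher levels, and suppose that \eqref{eq:clear} holds. Fix a window and a period number. Condition also on the history before this period, and suppose that it starts no later than the window, with rate $q$. For each clear context $s$, imagine a mission that starts with the period and is never cancelled.

During one search, $M_s$ increases by at most the $\zeta$ of that search. This follows from \eqref{eq:record}, since $M_s$ is a running maximum and $F_{j^*}\leq F_j$. Suppose that $m_s\geq1$ and the mission raises fewer than $m_s$ alarms by the end of the window. Then the variables $\zeta$ of its first $m_s$ searches sum to at least $x_s\geq m_sH$, where a search that never starts counts as zero. The mean of this sum is at most $m_sH/2$, by Lemma~\ref{lm:search}(b). By Markov's inequality, the mission raises $m_s$ alarms in time with probability at least $1/2$.

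The mission is actually opened with probability $1-\exp(-q)\geq q/3$. These events are independent across contexts. By \eqref{eq:clear} and the Chernoff bound, the opened missions would raise at least $c_0qD/12$ alarms by the end of the window, except with probability $\exp(-cqD/j)$. Since $qu_j\geq1$, this number exceeds $\lceil qu_j\rceil$ if we take $C_2=25/c_0$. In that case the period cannot contain the whole window, since it would have been won before the window's last step.

Finally, there are $6j$ windows and at most $6j$ periods. So if $N_j\geq D$, some period contains a whole window. A union bound over the $36j^2$ pairs, with $q\geq3^{-j}$, proves \eqref{eq:tail}.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Number the workers in each context so that the favorite is $0$. Let $k=K-1$ and $n=\lfloor T/(2d)\rfloor$. The contexts $1,\ldots,d$ appear cyclically, and we call one cycle a \emph{sweep}. Independently, each context has an \emph{expert} with probability $\alpha$, chosen uniformly from $1,\ldots,k$.

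During the first $n$ sweeps, losses are independent Bernoulli variables. Their means are $1/2$ for the favorite, $1/2-\Delta$ for the expert, and $1/2+\Delta$ for all other workers, where $\Delta\leq1/4$. All later losses are zero. The \emph{gain} of a method is the expected loss of $g_0$ minus its own expected loss.

Let $\bE_{s,a}$ denote expectation given that $a$ is the expert of $s$, and $\bE_{s,0}$ expectation given that $s$ has none. Let $f\in[0,r]$ be a function of an initial part of the history, and let $N$ count the losses of worker $a$ in context $s$ observed in that part. Then
\begin{align}
\label{eq:change}
\bE_{s,a}f\leq2\,\bE_{s,0}f+32r\Delta^2\,\bE_{s,0}N.
\end{align}
Indeed, the laws $P'$ and $P$ of this history under the two conditions satisfy $P'\leq2P+2(\sqrt{P'}-\sqrt P)^2$ pointwise, and $\sum(\sqrt{P'}-\sqrt P)^2\leq\mathrm{KL}(P\|P')$. By the chain rule, this divergence is at most $16\Delta^2\bE_{s,0}N$.

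\paragraph{Part (a).}
Take $\alpha=1/4$, and let $W_m$ be the gain in the first $m\leq n$ sweeps. We first note that $W_m\geq-B$. To see this, change all losses after sweep $m$ to $0$ for the favorite and $1$ for the others. At least $n$ sweeps remain, so $g_0$ is optimal on every resulting instance. The regret on the changed steps is nonnegative, and the hypothesis gives $-W_m\leq B$.

Let $y_m$ be the sum over $s$ of the probability, given that $s$ has no expert, that a worker other than $0$ is selected for $s$ in sweep $m$. Put $x_m=y_1+\cdots+y_m$. By \eqref{eq:change} with $r=1$, the expected number of experts selected in sweep $m$ is at most $(2y_m+32\Delta^2x_{m-1})/(4k)$. The expected number of selections with mean loss $1/2+\Delta$ is at least $3y_m/4$. With $\theta=32\Delta^2/k$, this gives
\begin{align*}
-B\leq W_m\leq-\frac\Delta4x_m+\theta\sum_{i<m}\frac\Delta4x_i.
\end{align*}
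Define $b_m=B+\theta\sum_{i<m}\Delta x_i/4$. Then $\Delta x_m/4\leq b_m$, and so $b_{m+1}\leq(1+\theta)b_m$. It follows that $W_n\leq b_n\leq B\exp(\theta n)$.

The map that selects the expert where there is one, and the favorite elsewhere, has gain $\Delta dn/4$. By averaging, some instance has
\begin{align}
\label{eq:growth}
\oR_T\geq\frac{\Delta dn}4-B\exp\left(\frac{32n\Delta^2}k\right).
\end{align}
Only $d$ contexts occur in it, so it has an optimal map $g$ with $d(g)\leq d$.

Let $\rho=dKT/B^2$. Suppose that $T\geq dK$ and that $\rho$ exceeds a sufficiently large absolute constant. Choose
\begin{align*}
\Delta=\min\left\{\frac14,\sqrt{\frac{k\ln\rho}{128n}}\right\}.
\end{align*}
The first term of \eqref{eq:growth} is at least $c\min\{T,\sqrt{dKT\ln\rho}\}$. The second is at most $\rho^{-1/4}\sqrt{dKT}$, which is at most half of the first. This proves (a) in this case.

In the remaining cases, it suffices to prove the bound $c\min\{T,\sqrt{dKT}\}$. By Theorem 5.1 of \citet{auer02}, for every $K\geq2$ and $n'\geq1$ there is a distribution over loss sequences of length $n'$ under which every method has expected regret at least $\min\{n',\sqrt{Kn'}\}/20$. Using it independently in $d$ contexts, with $n'=\lfloor T/d\rfloor$, gives the claim.

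\paragraph{Part (b).}
Take $\alpha=1/8$ and $\Delta=1/\sqrt{32r}$, where $r$ is the smallest positive integer for which $\Delta\leq dk/(768B)$. Then $\Delta\geq c\min\{1,dK/B\}$. We make one change to the construction. Once an expert has been selected $r$ times in its context, it is \emph{exhausted}, and its mean loss becomes $1/2+\Delta$. Inequality \eqref{eq:change} still holds.

Let $N_{s,a}$ count the selections of $a$ in context $s$ during the $n$ sweeps, and let $x=\sum_s\sum_{a\neq0}\bE_{s,0}N_{s,a}$. By \eqref{eq:change},
\begin{align*}
\bE_{s,a}\min\{N_{s,a},r\}\leq3\,\bE_{s,0}N_{s,a}.
\end{align*}
So the expected number of selections of unexhausted experts is at most $3x/(8k)$. The gain is then at most $\Delta(3x/8-7x/8)=-\Delta x/2$. In particular, it is nonpositive, and the hypothesis gives $x\leq2B/\Delta$.

The expected number of exhausted experts is at most $3x/(8kr)\leq24B\Delta/k\leq d/32$. Hence the map that selects the experts has gain at least $\Delta n(d/8-2d/32)=\Delta dn/16$. For some fixed placement of the experts, this map $g$ satisfies $R_T(g)\geq\Delta dn/16\geq c\min\{T,dKT/B\}$, as required.

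\end{document}
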